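# A Short Proof of Consensus Criteria Under State-dependent Information Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consensus criteria of Jing, Zheng and Wang for first- and second-order agents on a connected undirected graph, with weights that are a nonincreasing function of distance. One estimate handles both fixed and state-dependent connectivity: below an energy level determined by the minimum cut, the short edges form a connected graph. Four direct computations then yield exponential consensus. We assume a continuous weight in continuous time and the original gain bounds in discrete time. The initial energy must lie below the stated level, except when the weight is everywhere positive and the protocol uses no relative velocities. Two of the original discrete-time criteria also allow a staircase approximation of the energy. We prove them for the exact energy, and show by three-agent examples that the staircase versions are false.

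**Index Terms.** Multi-agent systems, consensus, state-dependent networks, minimum cut, opinion dynamics.

## I. Introduction

Agreement through local interaction is a basic task in cooperative control. Linear protocols are well understood for single integrators [2], and for double integrators with absolute [3] or relative [4] velocity feedback. In many models, however, the interaction depends on the states. It weakens with distance in the Cucker–Smale (C-S) model [5] and stops at a confidence bound in the Hegselmann–Krause (H-K) model [6]. Connectivity must then be deduced from the dynamics.

Jing, Zheng and Wang [1] studied this problem for five protocols and two classes of networks. Their main result is a family of ten consensus criteria, Theorems 1–9 and Corollary 1. The proofs treat the two classes separately. They use spectral lemmas, Menger's theorem, a count of disconnected pairs and a staircase potential, and most end with LaSalle's invariance principle.

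In this paper, both classes are handled together. A long edge costs a definite amount of energy, so a configuration of low energy has too few long edges to fill a cut. This gives a lower bound on the Laplacian at every time, and no analysis of limit sets is needed. The criteria are recovered as follows, each with exponential convergence.

| Agents | Here | Fixed connectivity in [1] | State-dependent connectivity in [1] |
|---|---|---|---|
| Continuous time, first order | Theorem 1 | Theorem 1 | Theorem 4 |
| Continuous time, second order | Theorem 2 | Theorems 2, 3, Corollary 1 | Theorem 5 |
| Discrete time, first order | Theorem 3 | Theorem 6 | Theorem 8, $r=0$ |
| Discrete time, second order | Theorem 4 | Theorem 7 | Theorem 9, $r=0$ |

The parameter $r$ is the mesh of the staircase potential, and $r=0$ denotes the exact potential. Proposition 1 shows that Theorems 8 and 9 of [1] are false when $r>0$ is allowed. All numbering and corrections refer to the arXiv text [1]; we have not compared it with the authors' later article [14].

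Several ingredients are known. The potential, and the Lyapunov functions for all protocols except the one with relative velocities, come from [1]. Concave potentials and their quadratic upper bounds also appear in [8], [9]. Counting exceptional pairs by their energy is used in [1] and, for collisions, in [10]. Adding a position–velocity term to the energy is Chetaev's device; see [11], and see [12] for all-to-all alignment with attractive forces. First-order convergence can also be approached through the general theory of [7], which we do not need. Our simplification consists of the single cut estimate and a common Lyapunov function for both second-order continuous-time protocols. No result from these papers is used in the proofs.

**Notation:** $\|\cdot\|$ is the Euclidean norm. For $z=(z_1,\dots,z_n)\in(\mathbb R^m)^n$, we write $z_{ij}=z_i-z_j$ and $\bar z=\frac1n\sum_i z_i$. The subspace $M$ consists of those $z$ whose components are all equal. In discrete time, $z^+$ is the value at the next step and $\Delta z=z^+-z$.

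## II. Problem Formulation

### A. Graph Preliminaries

Let $\mathcal G$ be a fixed connected undirected graph with $n\ge2$ vertices, edge set $\mathcal E$ and maximum degree $d_{\max}$. A *cut* is the set of edges leaving a nonempty proper set of vertices. Let $\kappa$ be the smallest size of a cut. For the complete graph, $\kappa=\min_{0<j<n}j(n-j)=n-1$.

Throughout, $\alpha:[0,\infty)\to[0,\infty)$ is nonincreasing and $\alpha(0)>0$. The Laplacian $L_x$ at a configuration $x\in(\mathbb R^m)^n$ is the symmetric operator with

$$z^TL_xz=\sum_{\{i,j\}\in\mathcal E}\alpha(\|x_{ij}\|^2)\,\|z_{ij}\|^2. \tag{1}$$

Thus $(L_xz)_i=\sum_{j:\{i,j\}\in\mathcal E}\alpha(\|x_{ij}\|^2)(z_i-z_j)$. Define

$$A(s)=\int_0^s\alpha(\tau)\,d\tau,\qquad \Phi(x)=\sum_{\{i,j\}\in\mathcal E}A(\|x_{ij}\|^2),\qquad \Theta=\kappa A(\infty),\qquad \lambda=2d_{\max}\alpha(0). \tag{2}$$

The threshold $\Theta$ may be infinite. The two classes of networks in [1] are the following special cases.

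*Assumption 1 (fixed connectivity):* $\alpha(s)>0$ for all $s\ge0$.

*Assumption 2 (state-dependent connectivity):* $\mathcal G$ is complete, and for some $R>0$ we have $\alpha(s)>0$ exactly when $s<R^2$.

Under Assumption 2, $\Theta=(n-1)A(R^2)$ and $d_{\max}=n-1$.

### B. Systems and Consensus

The four kinds of dynamics are

$$\dot x=u, \tag{3}$$
$$\dot x=v,\qquad \dot v=u, \tag{4}$$
$$x^+=x+u, \tag{5}$$
$$x^+=x+k_1v,\qquad v^+=v+u,\qquad k_1>0. \tag{6}$$

Put $p_i=x_i-\bar x$ and $q_i=v_i-\bar v$, so that $p,q\perp M$. We say that *exponential consensus* holds if $p$, and $q$ when present, tend to zero exponentially. The constants may depend on the initial state.

Both $L_x$ and $\Phi(x)$ depend only on $p$. Moreover, $L_x$ vanishes on $M$ and has range in $M^\perp$. Hence, for every protocol below, $(p,q)$ obeys the same equations as $(x,v)$, and the Laplacian terms do not affect $\bar x$ or $\bar v$. Along a solution we abbreviate $L_{x(t)}$ to $L$.

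### C. Useful Lemmas

Both lemmas are proved in the Appendix. The first collects elementary properties of (1) and (2).

**Lemma 1.** For all $x$ and $z$:

(a) $0\le z^TL_xz\le\lambda\|z\|^2$ and $\|L_xz\|^2\le\lambda\,z^TL_xz$;

(b) $p^TL_xp\le\Phi(x)\le\lambda\|p\|^2$;

(c) $\Phi(x+z)-\Phi(x)\le2z^TL_xp+z^TL_xz$;

(d) if $\alpha$ is continuous, then $\nabla\Phi(x)=2L_xp$.

The second is the cut estimate.

**Lemma 2.** Let $X$ be a nonempty set of configurations. Suppose that $\sup_X\Phi<\Theta$, or that Assumption 1 holds and $p$ is bounded on $X$. Then there is $\mu>0$ such that

$$z^TL_xz\ge\mu\|z\|^2\qquad\text{for all }x\in X,\ z\perp M. \tag{7}$$

We always take $X$ to be the set of configurations visited by a solution.

## III. Consensus of Continuous-time Multi-agent Systems

In this section $\alpha$ is continuous. The vector fields are then continuous and, by Lemma 1(a), grow at most linearly. Solutions therefore exist and extend to all $t\ge0$. The results apply to every solution, so uniqueness is not needed.

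### A. First-order Agents

For dynamics (3), the protocol is

$$u=-L_xx. \tag{8}$$

**Theorem 1.** Let $\alpha$ be continuous. If $\Phi(x(0))<\Theta$ or Assumption 1 holds, then (3) with (8) reaches exponential consensus at $\bar x(0)$.

*Proof.* By Lemma 1(d),

$$\frac{d}{dt}\|p\|^2=-2p^TLp,\qquad \dot\Phi=-2\|Lp\|^2.$$

Neither $\|p\|$ nor $\Phi$ increases, so Lemma 2 applies under either hypothesis. The first identity now gives $\|p(t)\|\le e^{-\mu t}\|p(0)\|$. The mean $\bar x$ is constant. ∎

*Remark 1.* The two hypotheses give Theorems 4 and 1 of [1], respectively. Under Assumption 2, $\Theta$ cannot be increased: $n-1$ coincident agents and one agent at distance $R$ form an equilibrium with $\Phi=\Theta$.

### B. Second-order Agents

For dynamics (4), the static and dynamic protocols are

$$u=-kv-L_xx\qquad(k>0), \tag{9}$$
$$u=-L_xv-L_xx. \tag{10}$$

Let $E=\|q\|^2+\Phi(x)$.

**Theorem 2.** Let $\alpha$ be continuous. System (4) reaches exponential consensus in each of the following cases:

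(i) the protocol is (9) or (10), and $E(0)<\Theta$;

(ii) the protocol is (9), and Assumption 1 holds.

With (9), $v_i\to0$ and $x_i\to\bar x(0)+\bar v(0)/k$. With (10), $v_i\to\bar v(0)$.

*Proof.* Both systems have the form $\dot p=q$, $\dot q=-Dq-Lp$, where $D=kI$ for (9) and $D=L$ for (10). Put $\Psi=k\|p\|^2$ for (9) and $\Psi=\Phi$ for (10). In both cases $\dot\Psi=2p^TDq$, and therefore

$$\dot E=-2q^TDq,\qquad \frac{d}{dt}\big(2p^Tq+\Psi\big)=2\|q\|^2-2p^TLp. \tag{11}$$

In case (i), it follows that $\Phi\le E(0)<\Theta$ at all times, so (7) holds.

Set $\delta=k$ for (9), and set $\delta=\mu$ for (10), which occurs only in case (i). Then $q^TDq\ge\delta\|q\|^2$ and $\Psi\ge\delta\|p\|^2$; for (10), these follow from (7) and Lemma 1(b). Consequently $V=2E+\delta(2p^Tq+\Psi)$ satisfies

$$V\ge\|q\|^2+\|q+\delta p\|^2,\qquad \dot V\le-2\delta\big(\|q\|^2+p^TLp\big).$$

In particular $p$ is bounded, so (7) holds in case (ii) as well. Thus $\dot V\le-2\delta(\|q\|^2+\mu\|p\|^2)$. By the lower bound above and Lemma 1(b), $V$ lies between two positive multiples of $\|p\|^2+\|q\|^2$. Hence $V$, $p$ and $q$ decay exponentially.

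Finally, $\bar v(t)=e^{-kt}\bar v(0)$ for (9), while $\bar v$ is constant for (10). This gives the limits. ∎

*Remark 2.* Case (ii) is Theorem 2 of [1]. Case (i) contains its Theorem 3, where $\Theta=\infty$, and its Theorem 5, since $\|q\|\le\|v\|$. It also contains its Corollary 1, which has the vertex connectivity $k^*$ in place of $\kappa$, because $k^*\le\kappa$ [13].

To check this inequality, take a minimum cut. If every pair across it is an edge, then $\kappa\ge n-1\ge k^*$. Otherwise choose nonadjacent $i,j$ on opposite sides, and delete from each cut edge an endpoint other than $i,j$. This separates $i$ from $j$ by removing at most $\kappa$ vertices.

## IV. Consensus of Discrete-time Multi-agent Systems

Here $\alpha$ need not be continuous, and Lemma 1(c) replaces the chain rule. We write $f=Lp$, so that $p^Tf\ge0$ and $\|f\|^2\le\lambda\,p^Tf$.

### A. First-order Agents

For dynamics (5), the protocol is

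$$u=-hL_xx. \tag{12}$$

**Theorem 3.** Let $0<h<2/\lambda$. If $\Phi(x(0))<\Theta$ or Assumption 1 holds, then (5) with (12) reaches exponential consensus at $\bar x(0)$.

*Proof.* Put $\theta=h(2-h\lambda)>0$. Since $p^+=p-hf$, Lemma 1 gives

$$\Delta\|p\|^2=-2h\,p^Tf+h^2\|f\|^2\le-\theta\,p^Tf,$$
$$\Delta\Phi\le-2h\|f\|^2+h^2f^TLf\le-\theta\|f\|^2.$$

Neither $\|p\|$ nor $\Phi$ increases. Lemma 2 applies and yields $\|p^+\|^2\le(1-\theta\mu)\|p\|^2$. The mean $\bar x$ is constant. ∎

### B. Second-order Agents

For dynamics (6), the protocol is

$$u=-k_2v-k_3L_xx,\qquad k_2,k_3>0. \tag{13}$$

Put $c=k_3(k_1+1-k_2)$. The gain conditions of [1] are equivalent to

$$c>0,\qquad \lambda k_1c<k_2(2-k_2),\qquad \lambda k_3(k_1+1)<2k_2. \tag{14}$$

Let $V=\|k_2p+k_1q\|^2+k_1\|q\|^2+c\,\Phi(x)$.

**Theorem 4.** Let (14) hold. If $V(0)<c\,\Theta$ or Assumption 1 holds, then (6) with (13) reaches exponential consensus. Moreover, $v_i\to0$ and $x_i\to\bar x(0)+k_1\bar v(0)/k_2$.

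*Proof.* We have $\Delta p=k_1q$, $q^+=(1-k_2)q-k_3f$ and $\Delta(k_2p+k_1q)=-k_1k_3f$. Expanding the squares and using Lemma 1(c), we obtain

$$\begin{aligned}
\Delta\|k_2p+k_1q\|^2&=-2k_1k_2k_3\,p^Tf-2k_1^2k_3\,q^Tf+k_1^2k_3^2\|f\|^2,\\
k_1\Delta\|q\|^2&=-k_1k_2(2-k_2)\|q\|^2-2k_1k_3(1-k_2)\,q^Tf+k_1k_3^2\|f\|^2,\\
c\,\Delta\Phi&\le2k_1c\,q^Tf+k_1^2c\,q^TLq.
\end{aligned}$$

The terms in $q^Tf$ cancel by the choice of $c$. Lemma 1(a) then gives

$$\Delta V\le-k_1\big[k_2(2-k_2)-\lambda k_1c\big]\|q\|^2-k_1k_3\big[2k_2-\lambda k_3(k_1+1)\big]p^TLp. \tag{15}$$

Both brackets are positive by (14). By Lemma 1(b), $V$ lies between two positive multiples of $\|p\|^2+\|q\|^2$. Hence $p$ is bounded and $c\,\Phi\le V(0)$ at all times, so Lemma 2 applies under either hypothesis. Inserting (7) in (15) gives $\Delta V\le-\gamma V$ for some $\gamma>0$.

Finally, (14) implies $0<k_2<2$, and $\bar v(t)=(1-k_2)^t\bar v(0)$. This gives the limits. ∎

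### C. The Staircase Conditions

Under Assumption 1, Theorems 3 and 4 give Theorems 6 and 7 of [1]. Now let Assumption 2 hold. Define $w_0=A$ and

$$w_r(z)=\int_0^z\alpha\big(r\lceil s/r\rceil\big)\,ds\quad(r>0),\qquad W_r(x)=\sum_{i<j}w_r(\|x_{ij}\|^2).$$

Theorems 8 and 9 of [1] assert consensus, under the gain conditions above, if for some $r\in[0,R^2)$ the initial state satisfies, respectively,

$$W_r(x)<(n-1)w_r(R^2), \tag{16}$$
$$\|k_2x+k_1v\|^2+k_1\|v\|^2+c\,W_r(x)<c\,(n-1)w_r(R^2). \tag{17}$$

For $r=0$, these assertions follow from Theorems 3 and 4, since subtracting means does not increase norms. For $r>0$ they fail. The following proposition, proved in the Appendix, is not used in Theorems 1–4.

**Proposition 1.** Let $n=3$, $m=1$, $R=10$, $r=99$ and $x(0)=(0,9,13)$. Let $\alpha$ equal $1$ on $[0,25]$, $0.01$ on $(25,100)$, and $0$ on $[100,\infty)$.

(a) For $h=0.4$, both $h<2/\lambda$ and (16) hold, but (5) with (12) does not reach consensus.

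(b) For $v(0)=0$, $k_1=k_2=10^{-6}$ and $k_3=k_1/8$, both (14) and (17) hold, but (6) with (13) does not reach consensus.

*Remark 3.* The faulty step is Proposition 1(3) of [1]. It uses $w_r(s')-w_r(s)\le\alpha(s)(s'-s)$, which can fail for $r>0$ and $s'<s$.

The staircase conditions remain valid for the H-K weight $\alpha=\mathbf 1_{[0,R^2)}$. There $w_r(s)=\min\{s,b\}$ for some $0<b\le R^2$, so $w_r(R^2)\le A(R^2)$ and $w_r(s)/w_r(R^2)\ge A(s)/A(R^2)$. Dividing (16) or (17) by $w_r(R^2)$ shows that it implies the same condition with $r=0$.

## V. Applications

### A. The C-S Transmission Law

Let $\mathcal G$ be complete and $\alpha(s)=H(1+s)^{-\beta}$, with $H>0$ and $\beta\ge0$. Protocols (8) and (9), and protocols (12) and (13) under their gain conditions, give exponential consensus from every initial state. The same holds for (10) when $\beta\le1$. When $\beta>1$, protocol (10) gives exponential consensus provided that $E(0)<(n-1)H/(\beta-1)$.

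### B. Opinion Dynamics

For symmetric opinions, only the count of long edges changes. Put $\kappa_s=2n-3$ for $n\ne4$, and $\kappa_s=4$ for $n=4$.

**Corollary 1.** Let $m=1$ and let Assumption 2 hold. Consider (3) with (8) and Lipschitz $\alpha$, or (5) with (12) and $0<h<2/\lambda$. Suppose that the initial opinions, counted with multiplicity, are symmetric about a point. If $\Phi(x(0))<\kappa_sA(R^2)$, then exponential consensus is reached at $\bar x(0)$.

*Proof.* Solutions are unique, and the dynamics commute with reflections and relabelings, so the symmetry persists. Also, $\Phi$ does not increase. Choose $\rho$ as in the proof of Lemma 2, with $\kappa_s$ in place of $\kappa$. At each time there are then fewer than $\kappa_s$ long edges.

Suppose that the short edges do not connect the agents, and sort the opinions. By symmetry, for some $1\le j\le n/2$ the first $j$, the middle $n-2j$ and the last $j$ opinions are separated by long gaps. The number of long edges is therefore at least

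$$j(2n-3j)=2n-3+(j-1)(2n-3j-3).$$

The last product is nonnegative unless $(n,j)=(4,2)$, when the total is $4$. This is a contradiction. Hence (7) holds, and the proofs of Theorems 1 and 3 apply. ∎

*Remark 4.* For $n\le3$, the inequality in Corollary 1 says that some pair is closer than $R$. By symmetry, this means that the initial interaction graph is connected; otherwise no agent moves. Together with the argument of Remark 3, this recovers Theorems 10 and 11 of [1] for $n\ne4$. For $n=4$, their constant $5$ must be replaced by $4$, as the equilibrium $(0,0,R,R)$ shows.

## VI. Conclusion

For undirected networks with a common nonincreasing weight, the main criteria of [1], with the exact potential, follow from one cut estimate and four Lyapunov computations. The argument also gives exponential rates and replaces vertex connectivity by edge connectivity. The staircase versions of the two discrete-time criteria are false in general. We have not treated directed graphs or the edge-dependent weights mentioned in the remarks of [1].

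## Appendix: Proofs of the Lemmas and the Proposition

*Proof of Lemma 1.* (a) Insert $\|z_{ij}\|^2\le2\|z_i\|^2+2\|z_j\|^2$ in (1). This gives the first assertion, so the symmetric operator $L_x$ has spectrum in $[0,\lambda]$. The second assertion follows.

(b) Sum $s\alpha(s)\le A(s)\le s\alpha(0)$ over the edges, with $s=\|p_{ij}\|^2$, and bound the last sum as in (a).

(c) Since $\alpha$ is nonincreasing, $A(s')-A(s)\le\alpha(s)(s'-s)$ for all $s,s'\ge0$. Summing over the edges gives $\Phi(x+z)-\Phi(x)\le(x+z)^TL_x(x+z)-x^TL_xx$. Now use $L_xx=L_xp$.

(d) This is the chain rule. ∎

*Proof of Lemma 2.* Call an edge *long* if $\|x_{ij}\|^2>\rho$, and *short* otherwise. We choose $\rho$ so that $\alpha(\rho)>0$ and every $x\in X$ has fewer than $\kappa$ long edges.

Under the second hypothesis, any $\rho$ exceeding all squared distances will do. Under the first, the continuity of $A$ allows us to choose $\rho$ with

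$$\frac1\kappa\sup_X\Phi<A(\rho)<A(\infty).$$

The right inequality forces $\alpha(\rho)>0$, because $\alpha$ is nonincreasing. The left one excludes $\kappa$ long edges, because each contributes at least $A(\rho)$ to $\Phi$.

Every cut therefore contains a short edge. So each vertex $i$ is joined to vertex $1$ by a path of fewer than $n$ short edges, each of weight at least $\alpha(\rho)$. The Cauchy–Schwarz inequality along this path gives $\|z_i-z_1\|^2\le n\,z^TL_xz/\alpha(\rho)$. For $z\perp M$, we conclude that

$$\|z\|^2\le\sum_i\|z_i-z_1\|^2\le\frac{n^2}{\alpha(\rho)}\,z^TL_xz.$$

Thus (7) holds with $\mu=\alpha(\rho)/n^2$. ∎

*Proof of Proposition 1.* Here $\lambda=4$ and $w_r(s)=0.01\min\{s,99\}$. Thus

$$W_r(x(0))=0.01(81+16+99)=1.96<1.98=2w_r(R^2).$$

(a) One step gives $x(1)=(0.036,\ 10.564,\ 11.4)$. From then on, agents 2 and 3 take convex combinations of their own positions and remain out of range of agent 1, which does not move.

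(b) Write $k=10^{-6}$, so that $c=k/8$. Conditions (14) hold, and (17) reduces to $250k^2<k/400$, which is true. Define

$$\xi=x_3-x_2,\qquad \eta=\xi+2(v_3-v_2),\qquad g=\frac{x_2+x_3}{2}-x_1,\qquad y=g+\frac{v_2+v_3}{2}-v_1.$$

Initially $\xi=\eta=4$ and $g=y=11$. We show by induction that

$$|\xi|\le4,\qquad|\eta|\le4,\qquad g\ge10.5,\qquad y\ge10.5 \tag{18}$$

at all times, which excludes consensus.

Whenever (18) holds, $\alpha(\xi^2)=1$ and $x_j-x_1\ge8.5$ for $j=2,3$. Hence $f_j=\alpha(|x_j-x_1|^2)(x_j-x_1)$ lies in $[0,0.1]$, and the dynamics give

$$\begin{aligned}
\xi^+&=(1-\tfrac k2)\xi+\tfrac k2\eta, & \eta^+&=(1-\tfrac k2)\eta+\tfrac k4(f_2-f_3),\\
g^+&=(1-k)g+ky, & y^+&=y-\tfrac{3k}{16}(f_2+f_3).
\end{aligned}$$

Suppose that (18) holds at times $0,\dots,t$. The first three recursions give the bounds on $\xi$, $\eta$ and $g$ at time $t+1$. They also show that $N=|\xi|+2|\eta|$ satisfies $N^+\le(1-k/4)N+k/20$. Therefore

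$$N(\tau)\le12e^{-k\tau/4}+0.2<1\qquad\text{for }12/k\le\tau\le t.$$

At such times $x_j-x_1\ge g-|\xi|/2\ge10$, so $f_2=f_3=0$. Thus $y$ can decrease only during the first $12/k$ steps, and by at most $0.0375k$ per step. It follows that $y(t+1)\ge11-0.45>10.5$, which completes the induction. ∎
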